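# HOW MANY SITES MAKE CUTTING PLANES SLOW IN UNDESIRABLE FACILITY LOCATION?

Claude

*Autonomous unpublished manuscript*

We count the generalized cutting planes needed to certify precision $\varepsilon$ when minimizing a sum of convex, strictly decreasing, Lipschitz functions of the squared distances to given sites in $\mathbb R^d$, $d\ge2$. The instance is fixed and $\varepsilon$ tends to zero.

For three sites in the plane the worst-case order is $\varepsilon^{-3/4}$, up to logarithmic factors. For $C^\infty$ functions, the general bound $O(\varepsilon^{-d/2})$ is attained with $2d+1$ sites, and improves by a power of $\varepsilon$ with fewer. Both lower bounds hold however the feasible points and lower subgradients defining the cuts are chosen.

**1. The model and the question.** Fix $d\ge 2$ and a set $A$ of $n\ge1$ sites in $\mathbb R^d$. Put $u_a(x)=\|x-a\|^2$, $D(x)=(u_a(x))_{a\in A}$ and $\varphi(u)=\sum_a f_a(u_a)$. We study the minisum problem

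$$(P)\qquad \min_{x\in S}F(x),\qquad F(x)=\varphi(D(x)),$$

which is the model of Example 1 in Carrizosa and Plastria (1998). Here $f_a$ measures the damage that a facility at $x$ causes to the population at $a$. Two assumptions hold throughout.

A1. $S=\{x:h_j(x)\ge0,\ j=1,\dots,p\}$ is nonempty and compact, and each $h_j$ is affine or of the form $\|x-v_j\|^2-r_j$.

A2. Each $f_a:\mathbb R_+\to\mathbb R$ is convex, strictly decreasing and Lipschitz.

We extend $f_a$ to negative arguments with constant slope $f_a'(0+)$. On a bounded interval its subgradients lie between two negative constants. We normalize the optimal value of $(P)$ to $0$. Constants implied by $O$, $\lesssim$ and $\asymp$ may depend on the instance, but not on the precision or on the run of the algorithm.

**1.1. The method.** A point $x_k\in S$ and a lower subgradient $\eta_k$ of $\varphi$ at $D(x_k)$ define the *cut*

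$$\ell_k(x)=F(x_k)+\langle\eta_k,D(x)-D(x_k)\rangle .$$

Following Plastria (1985), $\eta$ is a lower subgradient at $u$ if $\varphi(v)\ge\varphi(u)+\langle\eta,v-u\rangle$ for all $v\in\mathbb R_+^A$ with $\varphi(v)<\varphi(u)$. The algorithm of Carrizosa and Plastria (1998), which specializes that of Barros and Frenk (1995), starts at any $x_1\in S$ and takes as $x_{r+1}$ any optimal solution of

$$(Q_r)\qquad z_r=\min_{x\in S}\max_{k\le r}\ell_k(x).$$

For a run using ordinary subgradients, let $N(\varepsilon)$ be the first $r$ with $\min_{k\le r+1}F(x_k)-z_r\le\varepsilon$. Let $N^*(\varepsilon)$ be the least number of cuts giving $z_r\ge-\varepsilon$ when both the points and the lower subgradients are chosen freely. Then $N^*(\varepsilon)\le N(\varepsilon)$. A lower bound on $N^*$ applies to every rule for placing or rescaling the cuts, including the equal-norm rule of that paper.

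**1.2. The results.** Carrizosa and Plastria show how to solve $(Q_r)$ by power diagrams, but give no rate of convergence. A standard packing argument yields $N(\varepsilon)=O(\varepsilon^{-d/2})$. We ask for which numbers of sites this can be improved.

THEOREM 1. *Let $d=2$.*

(1) *If $n\le3$, every run satisfies $N(\varepsilon)=O(\varepsilon^{-3/4}\log^8(1/\varepsilon))$.*

(2) *There is an instance with $n=3$, $S$ a square and all $f_a\in C^\infty$, for which $N^*(\varepsilon)\gtrsim\varepsilon^{-3/4}$.*

THEOREM 2. *Let $d\ge2$, and consider instances with all $f_a\in C^\infty(\mathbb R_+)$.*

(1) *If $n\le2d$, every run satisfies $N(\varepsilon)=O(\varepsilon^{-d/2+1/(8d^2)})$.*

(2) *For each $n\ge2d+1$ there is an instance, with $S$ a cube, for which $N^*(\varepsilon)\asymp N(\varepsilon)\asymp\varepsilon^{-d/2}$.*

Part 1 of Theorem 1 needs no differentiability, so it covers piecewise linear damage functions. The lower bounds concern the precision *guaranteed* by cuts of the above form. They say nothing about other relaxations of $(P)$.

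**1.3. Earlier work.** The exponent $d/2$ goes back to the approximation of convex bodies, see Dudley (1974). For smooth d.c. problems, Pirani (2026) proves the bound $O(\varepsilon^{-k/2})$ when the approximated component is curved in only $k$ directions. The matching lower bound there concerns uniform approximation, not the certification of an optimum. Measuring work by the size of near-optimal sets is familiar from branch and bound, see Du and Kearfott (1994).

The circles centred at three sites form a *web* in the sense of Blaschke and Bol (1938), whose triple points were studied by Elekes and Szabó (2012). Christ (2020) bounds the sublevel sets of sums of three rough functions on curved webs. Gressman and Xiao (2016) obtain the exponent $1/4$ for three families of parallel lines and a nondegenerate smooth phase. Our Proposition 10 follows their scheme, combined with the rectangle counting of Carbery, Christ and Wright (1999). We must also deal with curved leaves, with zeros of the curvature, and with kinks of the $f_a$, at which area no longer controls the number of cuts.

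In §2 both counts are related to the near-optimal set. We then treat three sites in the plane (§3) and general dimension (§4).

**2. Counting the cuts.** Write $|\cdot|$ for Lebesgue measure and $L=L(\gamma)=\log(2+1/\gamma)$. Let

$$E(\gamma)=\{x\in S:F(x)\le\gamma\},$$

and let $\Pi(\gamma)$ be the largest cardinality of a $\sqrt\gamma$-separated subset of $E(\gamma)$. We first record the standard bound.

PROPOSITION 3. *Every run satisfies $N(\varepsilon)=O(\varepsilon^{-d/2})$.*

PROOF. We have $\ell_k(x)=F(x_k)+\langle q_k,x-x_k\rangle-\alpha_k\|x-x_k\|^2$, with $q_k$ bounded and $0<\alpha_k\le C$. For $k<j\le N(\varepsilon)$ we have $F(x_j)-\ell_k(x_j)>\varepsilon$ and $F(x_k)-\ell_j(x_k)\ge0$. Adding these gives $\langle w_j-w_k,x_j-x_k\rangle>\varepsilon$, where $w_k=q_k+2Cx_k$. Hence the bounded vectors $w_k+x_k$ are $2\sqrt\varepsilon$-separated. □

LEMMA 4. *Suppose that $S\cap A=\emptyset$, that all $f_a$ are $C^2$, and that the sites with $f_a''>0$ on $\operatorname{conv}u_a(S)$ affinely span $\mathbb R^d$. Then $N^*(\varepsilon)\gtrsim\varepsilon^{-d/2}|E(\varepsilon)|$.*

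PROOF. The point $D(x_k)$ is interior to $\mathbb R_+^A$. Let $g=\nabla\varphi(D(x_k))$. Differentiating the lower subgradient inequality gives $\langle\eta_k-g,v\rangle\le0$ whenever $\langle g,v\rangle<0$. Thus $\eta_k=\theta g$ with $\theta\ge1$, and the gradient cut $\ell_k^0$ is a convex combination of $\ell_k$ and the constant $F(x_k)\ge0$.

Suppose $z_r\ge-\varepsilon$ and $x\in E(\varepsilon)$. Some $k\le r$ has $\ell_k(x)\ge-\varepsilon$, and hence $\ell_k^0(x)\ge-\varepsilon$. Summing over the sites with $f_a''>0$, we get

$$2\varepsilon\ge F(x)-\ell_k^0(x)\gtrsim\sum_a(u_a(x)-u_a(x_k))^2\gtrsim\|x-x_k\|^2 .$$

The last step holds because $u_a-u_b$ is affine with gradient $2(b-a)$. So $r$ balls of radius $O(\sqrt\varepsilon)$ cover $E(\varepsilon)$. □

For the upper bounds we need an error bound for $S$. It rests on the inner linearization in Lemma 5 of Carrizosa and Plastria (1998).

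LEMMA 5. *Let $\chi=\max(0,-h_1,\dots,-h_p)$. Then $\operatorname{dist}(m,S)\lesssim\chi(m)$ for $m\in\operatorname{conv}S$.*

PROOF. By compactness it suffices to treat points $m\notin S$ near a given point of $S$, which we take as origin. Inactive constraints hold on a small ball around it, and $m$ satisfies all affine constraints.

The active spherical constraints read $\pi(x)\le\|x\|^2$, where $\pi(x)=\max(0,\max_j2\langle v_j,x\rangle)$. Thus $\chi(m)=\pi(m)-\|m\|^2$. Let $m'$ be the projection of $m$ on the polyhedral cone defined by $\pi=0$ and the active affine constraints. Then $\|m'\|\le\|m\|$ and $m'\in S$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, so $\|m-m'\|\le H\pi(m)$.

For $\|m\|\le1/(4H)$ and $0\le s\le1$, the point $m_s=m+s(m'-m)$ satisfies

$$\pi(m_s)-\|m_s\|^2\le(1-s)\pi(m)-\|m\|^2+2sH\|m\|\pi(m)\le\chi(m)-s\pi(m)/2 .$$

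Taking $s=\min(1,2\chi(m)/\pi(m))$ gives $m_s\in S$ and $\|m_s-m\|\le2H\chi(m)$. □

PROPOSITION 6. *If $\Pi(\gamma)\lesssim\gamma^{-\theta}L^b$ as $\gamma\to0$, with $\theta>0$ and $b\ge0$, then $N(\varepsilon)\lesssim\varepsilon^{-\theta}L(\varepsilon)^{b+n}$.*

PROOF. For $r<N(\varepsilon)$ the numbers $\gamma_r=F(x_{r+1})-z_r$ are bounded and exceed $\varepsilon$. Consider the iterates $x_{r+1}$ with $\gamma/2<\gamma_r\le\gamma$. They lie in $E(\gamma)$ because $z_r\le0$, and any two of them satisfy

$$F(x_j)-\ell_k(x_j)>\gamma/2\qquad(k<j).\tag{2.1}$$

The set $E(\gamma)$ is covered by $\Pi(\gamma)$ balls of radius $\sqrt\gamma$. We show that the set $X$ of these iterates in one ball has $O(L^n)$ elements. Summation over dyadic $\gamma$ then gives the result.

Let $u^0$ minimize $\varphi$ on $\operatorname{conv}D(X)$. Choose $\eta^0\in\partial\varphi(u^0)$ with $\langle\eta^0,D(x)-u^0\rangle\ge0$ on $X$. Write $u^0=\sum\theta_xD(x)$ as a convex combination, and put

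$$m=\sum\theta_xx,\qquad \sigma=\sum\theta_x\|x-m\|^2\le\gamma .$$

Then $u^0_a=u_a(m)+\sigma$ and $\chi(m)\le\sigma$, so Lemma 5 gives $\varphi(u^0)\ge-O(\gamma)$. Consequently the nonnegative convex functions

$$g_a(t)=f_a(t)-f_a(u_a^0)-\eta_a^0(t-u_a^0)$$

satisfy $g_a(u_a(x))=O(\gamma)$ on $X$.

For each $x_k\in X$ and each $a$, put $t=u_a(x_k)$ and $s=(\eta_k)_a-\eta_a^0\in\partial g_a(t)$. Record the integer part of $4ng_a(t)/\gamma$. Record also whether $|s|\le c\gamma$, for a small constant $c$, and if not, the sign of $s$ and $\lfloor\log_2|s|\rfloor$. There are $O(L^n)$ possible records.

Suppose two iterates have the same record, with data $(t,s)$ and $(t',s')$ at site $a$. We claim that $|s-s'|\,|t-t'|\le\gamma/(4n)$. For small slopes this follows from the choice of $c$. Otherwise

$$|s-s'|\,|t-t'|\le\min(|s|,|s'|)\,|t-t'|\le|g_a(t)-g_a(t')|\le\gamma/(4n).$$

By convexity, the left side of (2.1) is at most the sum of these $n$ products, a contradiction. □

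**3. Three sites in the plane.** We shall define damage functions only on short intervals where $f'<0<f''$. Multiplying $f''$ by a cutoff and integrating twice extends such a function to a smooth one on $\mathbb R_+$ that satisfies A2, with slope bounded away from zero.

EXAMPLE 7. Give the sites $(\pm1,0)$ the function $f$ and the site $(0,1)$ the function $g$, where, for $s$ near $1/2$,

$$f(1+s^2)=2(s^2-3s+3)e^s,\qquad g((1-s)^2)=-4(s^2-3s+3)e^s .$$

At these arguments,

$$f'=(s-1)e^s,\quad f''=\frac{e^s}2,\quad f'''=\frac{e^s}{4s},\quad f''''=\frac{(s-1)e^s}{8s^3},\quad g'=-2se^s,\quad g''=\frac{1+s}{1-s}e^s .$$

Both functions are therefore decreasing and strongly convex. At $x=(y,s)$,

$$\begin{aligned}F&=f(1+s^2+y^2+2y)+f(1+s^2+y^2-2y)+g((1-s)^2+y^2)\\&=(2f+g)+(2f'+4f''+g')y^2+\bigl(f''+4f'''+\tfrac43f''''+\tfrac12g''\bigr)y^4+O(y^6).\end{aligned}$$

The first two coefficients vanish identically in $s$. The third equals $\frac{10}3\sqrt e$ at $s=1/2$. On a small square $S$ centred at $(0,1/2)$ we thus have $F\asymp y^4$, and $|E(\varepsilon)|\asymp\varepsilon^{1/4}$. Lemma 4 gives Part 2 of Theorem 1.

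We now show that no instance is substantially worse. Let $a_1,a_2,a_3$ be the vertices of an open triangle $\Theta$, with barycentric coordinates $\lambda_i$, and write $u_i,f_i$ accordingly. Any two of the $u_i$ form a chart of $\Theta$, bi-Lipschitz on compact subsets. From $\sum\lambda_i(x)\,(x-a_i)=0$ we get $\sum\lambda_i\,du_i=0$.

In the chart $(s,t)=(u_2,u_3)$, write $u_1=\phi(s,t)$. Then $\phi_s=-\lambda_2/\lambda_1$ and $\phi_t=-\lambda_3/\lambda_1$. Put

$$R=\phi_s/\phi_t=\lambda_2/\lambda_3,\qquad\kappa=\partial_s\partial_t\log R .$$

Up to a nonvanishing factor, $\kappa$ is the Blaschke curvature of the web.

LEMMA 8. *Near each of its zeros in $\Theta$, $\kappa$ is a nonvanishing smooth function times a product of at most three smooth functions which vanish there with nonzero, pairwise independent gradients.*

PROOF. Since $\sum\lambda_j=1$ and $\sum\lambda_ja_j=x$, we have $dx=-\frac12\sum_j\nabla\lambda_j\,du_j$. Put $e_{ij}=-\langle\nabla\lambda_i,\nabla\lambda_j\rangle/(2\lambda_i\lambda_j)$. Eliminating $du_1$ gives

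$$\partial\log\lambda_i/\partial u_j=\lambda_j(e_{ij}-e_{i1}),\qquad j=2,3.$$

Hence $\partial_t\log R=\lambda_3(e_{23}-e_{12}-e_{33}+e_{13})$. Each term is a constant times a product of powers of the $\lambda_i$, so the same rule yields

$$\kappa=\lambda_2\lambda_3\,[\,e_{12}(e_{22}-e_{11})+e_{23}(e_{33}-e_{22})+e_{13}(e_{11}-e_{33})\,].$$

Let $\xi_i=\|\nabla\lambda_i\|/\lambda_i$, and let $c_i$ be the cosine of the angle at $a_i$. Then $e_{ii}=-\xi_i^2/2$ and $e_{23}=c_1\xi_2\xi_3/2$, and cyclically. So $\kappa$ is a positive multiple of

$$K=\frac{c_1}{\xi_1}(\xi_2^2-\xi_3^2)+\frac{c_2}{\xi_2}(\xi_3^2-\xi_1^2)+\frac{c_3}{\xi_3}(\xi_1^2-\xi_2^2).$$

The ratios of the $\xi_i$ are coordinates on $\Theta$, and $K$ is homogeneous. We need only examine zeros at which all three partial derivatives of $K$ vanish.

Up to sign, $K$ is twice the signed area of the triangle with vertices $\omega_i=(\xi_i^2,c_i/\xi_i)$. Suppose these points are distinct at such a zero. They lie on a line, and each velocity $(2\xi_i,-c_i/\xi_i^2)$ is parallel to it. The line then has slope $\alpha=-c_i/(2\xi_i^3)$ and intercept $\beta=3c_i/(2\xi_i)$ for every $i$. Since some $c_i\ne0$, we get $\xi_i^2=-\beta/(3\alpha)$ for every $i$, so the points coincide, a contradiction.

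We may therefore assume $\omega_2=\omega_3$. Then $\xi_2=\xi_3$ at the zero, and $c_2=c_3>0$. In this case $K=(\xi_2-\xi_3)K_1$, where

$$K_1=c_1\frac{\xi_2+\xi_3}{\xi_1}+c_2\frac{\xi_1^2-\xi_2^2-\xi_2\xi_3-\xi_3^2}{\xi_2\xi_3},$$

and $K_1$ vanishes at our zero. On the line $\xi_2=\xi_3$ we have $K_1=2c_1/\zeta+c_2(\zeta^2-3)$, with $\zeta=\xi_1/\xi_2$. At a simple root the two factors have independent gradients. A multiple root requires $c_1=c_2\zeta^3$ and then $\zeta=1$, so the triangle is equilateral. In that case

$$\xi_1\xi_2\xi_3K=-c_1(\xi_1-\xi_2)(\xi_2-\xi_3)(\xi_3-\xi_1)(\xi_1+\xi_2+\xi_3).\qquad\square$$

Fix a compact set $\Omega\subset\Theta$ and a large constant $C_0$ depending on it. Call an axis-parallel square $Q$ of the chart $(s,t)$ *$\kappa_0$-regular* if its concentric dilate $C_0Q$ lies in $\Omega$ and $|\kappa|\ge\kappa_0>0$ on $C_0Q$. The next lemma is a quantitative form of the failure of Reidemeister's closure condition on a curved web.

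LEMMA 9. *Let the eight points $(s_i,t_j)$, $(s_i',t_j')$, $i,j\in\{0,1\}$, lie in a $\kappa_0$-regular square $Q$. If $|\phi(s_i,t_j)-\phi(s_i',t_j')|\lesssim\gamma$ for all $i,j$, then*

$$\kappa_0\,|s_1-s_0|\,|t_1-t_0|\,|s_0'-s_0|\lesssim\gamma .$$

PROOF. Move $s_0$ to $s_0'$, and let $t_0,s_1,t_1$ follow so that $\phi$ stays constant at the corners $00$, $10$ and $01$. With $s_0$ as parameter and $R_{ij}=R(s_i,t_j)$, this means

$$\dot t_0=-R_{00},\qquad\dot s_1=R_{00}/R_{10},\qquad\dot t_1=-R_{01}.$$

The speeds are bounded, so the rectangle stays in $C_0Q$. Moreover $|\dot s_1-1|\lesssim|s_1-s_0|$ and $|\dot t_1-\dot t_0|\lesssim|t_1-t_0|$. By Gronwall's inequality the signed side lengths change only by positive factors bounded above and below. At the fourth corner,

$$\frac d{ds_0}\phi(s_1,t_1)=\phi_tR_{01}\Bigl(\frac{R_{00}R_{11}}{R_{01}R_{10}}-1\Bigr)=\phi_tR_{01}\Bigl(\exp\Bigl(\int_{s_0}^{s_1}\!\!\int_{t_0}^{t_1}\kappa\Bigr)-1\Bigr).$$

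This has constant sign, and its modulus is $\gtrsim\kappa_0$ times the initial area of the rectangle.

At the end of the motion, compare the values of $\phi$ at the corners $00,10,01$ in turn. Since $|\phi_s|\asymp|\phi_t|\asymp1$, the numbers $t_0,s_1,t_1$ are within $O(\gamma)$ of $t_0',s_1',t_1'$. The total change of $\phi$ at the fourth corner is therefore $O(\gamma)$. □

PROPOSITION 10. *Let $Q$ be a $\kappa_0$-regular square of side $\rho$, and let $G\subset Q$ be compact and nonempty, with $|F|\lesssim\gamma$ on $G$. If $m_i$ is the length of the $\gamma$-neighbourhood of $u_i(G)$, then*

$$|G|\lesssim(m_1m_2L)^{1/2}(\rho\gamma/\kappa_0)^{1/4}.$$

PROOF. We straighten the web on $G$ by using the damages themselves as coordinates. The change $(U,V)=(f_2(s),f_3(t))$ is bi-Lipschitz and preserves axis-parallel rectangles. On $G$ we have $U+V=-f_1(\phi)+O(\gamma)$, so $U+V$ takes its values in a set of length $O(m_1)$. Put

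$$G_h=\{(U,V)\in G:(U+h,V-h)\in G\},$$

which is empty unless $|h|\lesssim\rho$. The Cauchy–Schwarz inequality gives

$$|G|^2\lesssim m_1\int|G_h|\,dh.\tag{3.2}$$

Shifting a point of $G_h$ by $(h,-h)$ changes $\phi$ by $O(\gamma)$. By Lemma 9, every axis-parallel rectangle with its four corners in $G_h$ has area $O(\alpha)$, where $\alpha=\gamma/(\kappa_0|h|)\gtrsim\gamma$. Hence, for given $V,V'$, the set of $U$ with $(U,V),(U,V')\in G_h$ has length $\lesssim\min(\rho,\alpha/|V-V'|)$.

Let $I$ and $I_h$ be the projections of $G$ and $G_h$ on the $U$-axis. Since $V$ ranges over an interval of length $O(\rho)$, Cauchy–Schwarz gives

$$|G_h|^2\lesssim|I_h|\iint\min\Bigl(\rho,\frac\alpha{|V-V'|}\Bigr)dV\,dV'\lesssim|I_h|\,\rho\,\alpha L .$$

Now $I_h\subset I\cap(I-h)$, so $|I_h|\lesssim m_2$ and $\int|I_h|\,dh\lesssim m_2^2$. Use the first bound for $|h|\le m_2$, and the second with Cauchy–Schwarz for $|h|>m_2$. As $m_2\ge\gamma$, we obtain $\int(|I_h|/|h|)^{1/2}dh\lesssim m_2L^{1/2}$. Thus (3.2) yields $|G|^2\lesssim m_1m_2L(\rho\gamma/\kappa_0)^{1/2}$. □

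Near a kink of a damage function, an isolated minimum contributes very little area to $E(\gamma)$. The factors $m_1,m_2$ will compensate exactly for this loss.

PROOF OF THEOREM 1. Only Part 1 remains. By Proposition 6 it suffices to prove $\Pi(\gamma)\lesssim\gamma^{-3/4}L^{9/2}$. Let $\delta=\sqrt\gamma$ be small, and take a $\delta$-separated subset of $E(\gamma)$. Discard the $O(1/\delta)$ points within $3\delta$ of the boundary of $S$.

*Step 1: almost stationary points.* Replace each remaining point $x$ by a minimizer $y$ of $F+\|\cdot-x\|^2$ on $S$. Then $F(y)\le\gamma$ and $\|y-x\|\le\delta$, so the disc of radius $\delta$ about $y$ lies in $S$. The optimality condition provides $p_i(y)\in-\partial f_i(u_i(y))$ with

$$\Bigl\|\sum_ip_i(y)(y-a_i)\Bigr\|\le\delta,\qquad p_i(y)\asymp1.\tag{3.3}$$

At the cost of a constant factor, we retain a $\delta$-separated set $Y$ of these points.

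If the sites lie on a line, (3.3) puts $Y$ within $O(\delta)$ of it, so $\#Y\lesssim1/\delta$ and we are done. Otherwise (3.3) gives

$$p_i(y)=\mu(y)\lambda_i(y)+O(\delta),\qquad\mu=p_1+p_2+p_3 .\tag{3.4}$$

Thus $Y$ lies in a fixed compact set $\Omega_0\subset\Theta$. Take for $\Omega$ a compact neighbourhood of $\Omega_0$ in $\Theta$.

*Step 2: the multipliers are Lipschitz on $Y$.* Define the nonnegative convex functions

$$B_i^y(t)=f_i(t)-f_i(u_i(y))+p_i(y)(t-u_i(y)).$$

Since $u_i(x)-u_i(y)=2\langle y-a_i,x-y\rangle+\|x-y\|^2$, (3.3) gives

$$F(x)=\sum_iB_i^y(u_i(x))+O(\gamma+\|x-y\|^2).\tag{3.5}$$

Apply this to distinct $y,y'\in Y$ in both orders and add. We get, for each $i$,

$$|p_i(y)-p_i(y')|\,|u_i(y)-u_i(y')|\lesssim\|y-y'\|^2 .$$

Some $i$ has $|u_i(y)-u_i(y')|\gtrsim\|y-y'\|$, and for this $i$,

$$|p_i(y)-p_i(y')|\lesssim\|y-y'\|.\tag{3.6}$$

By (3.4), the same estimate follows for $\mu$, and then for every $i$.

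*Step 3: counting in one square.* Let $w_i(y)$ be the largest $w\in\{\delta,\delta/2,\delta/4,\dots\}$ such that

$$f_i(t+w)+f_i(t-w)-2f_i(t)\le\gamma\qquad\text{at }t=u_i(y).$$

As $f_i$ is Lipschitz, $w_i\gtrsim\gamma$. So $Y$ splits into $O(L^3)$ classes on which $(w_1,w_2,w_3)$ is constant. Fix one class $Y'$, and number the sites so that $w_1\le w_2\le w_3$.

To $y\in Y'$ attach the box

$$\{x\in\Theta:|u_i(x)-u_i(y)|\le cw_i,\ i=1,2\},$$

of area $\asymp w_1w_2$. For a small constant $c$, its points satisfy $\|x-y\|\le\delta/3$ and $|u_3(x)-u_3(y)|\le w_3$. The boxes are therefore disjoint and contained in $S$. On each of them $B_i^y(u_i(x))\le\gamma$ for all $i$, so $0\le F\lesssim\gamma$ by (3.5).

Let $Q$ be a $\kappa_0$-regular square of side $\rho\gtrsim\gamma^{1/4}$, and let $Y_Q=Y'\cap\frac12Q$. For $i=1,2$, let $J_i$ be the open interval between the extreme values of $u_i$ on $Y_Q$. By (3.6), the measure $f_i''$ gives mass $O(\rho)$ to $J_i$. Discard the $O(\rho/\delta)$ points for which $u_1$ or $u_2$ is within $2\delta$ of one of its extreme values. If any points remain, let $G\subset Q$ be the union of their boxes. We claim that

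$$m_i\lesssim\rho w_i^2/\gamma,\qquad i=1,2.\tag{3.7}$$

This is clear if $w_i=\delta$. Otherwise, for each remaining $y$, the open interval of radius $2w_i$ about $u_i(y)$ lies in $J_i$. By maximality of $w_i$, it has $f_i''$-mass at least $\gamma/(2w_i)$. A maximal disjoint family of these intervals thus has $O(\rho w_i/\gamma)$ members, and their triples cover all the others. Since $\gamma\lesssim w_i$, (3.7) follows.

Insert (3.7) in Proposition 10 and divide by $w_1w_2$. The widths cancel, leaving

$$\#Y_Q\lesssim\rho\gamma^{-1/2}+\gamma^{-3/4}\rho^{5/4}\kappa_0^{-1/4}L^{1/2}.\tag{3.8}$$

*Step 4: summation.* By compactness it suffices to count $Y'$ in a fixed small neighbourhood of each $x_0\in\Omega_0$. If $\kappa(x_0)\ne0$, apply (3.8) to one square. Otherwise, by Lemma 8, the zero set $Z$ of $\kappa$ consists locally of at most three transversal smooth arcs through $x_0$. At a nearby point $x$, all but at most one of the vanishing factors have modulus $\gtrsim\|x-x_0\|$. Hence

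$$|\kappa(x)|\gtrsim\operatorname{dist}(x,Z)\,\|x-x_0\|^2 .$$

By separation, $O(\gamma^{-3/4})$ points lie within $2\gamma^{1/4}$ of $Z$. Group the others by dyadic numbers $\gamma^{1/4}\le\rho\le\sigma\le1$ with $\operatorname{dist}(x,Z)\in[\rho,2\rho)$ and $\|x-x_0\|\in[\sigma,2\sigma)$. Each group is covered by $O(\sigma/\rho)$ squares $\frac12Q$, where $Q$ has side $\asymp\rho$ and is $\kappa_0$-regular with $\kappa_0\asymp\rho\sigma^2$.

By (3.8) the group has $O(\gamma^{-3/4}\sigma^{1/2}L^{1/2})$ points. Summing over $\sigma$ and $\rho$ gives $\#Y'\lesssim\gamma^{-3/4}L^{3/2}$. There are $O(L^3)$ classes, so the required bound follows. □

**4. General dimension and the threshold $2d+1$.** With enough sites, the total damage can be constant on an open set.

EXAMPLE 11. Take $A=\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_i$ are the unit vectors. For $v$ and $t$ near $0$, set

$$f_{\pm e_i}(1+v)=-\frac vd+v^2-\frac d8v^3,\qquad f_0(t)=-6t+dt^2+\frac{d^2}4t^3 .$$

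These functions are locally decreasing and strongly convex, and we extend them as in §3. With $t=\|x\|^2$, the $2d$ numbers $v=u_{\pm e_i}(x)-1=t\mp2\langle e_i,x\rangle$ satisfy

$$\sum v=2dt,\qquad\sum v^2=2dt^2+8t,\qquad\sum v^3=2dt^3+24t^2 .$$

The outer sites therefore contribute $6t-dt^2-d^2t^3/4$, and $F=0$ near the origin. Let $S$ be a small cube in this neighbourhood, with $0\notin S$. Lemma 4 and Proposition 3 give $N^*(\varepsilon)\asymp N(\varepsilon)\asymp\varepsilon^{-d/2}$.

To add a further site $b\notin S$, write $b=\sum\theta_aa$ with $\sum\theta_a=1$. Then $u_b-\sum\theta_au_a$ is constant. Put $f_b(u)=-\tau u$ and add $\tau\theta_au$ to each $f_a(u)$. For small $\tau>0$ this preserves A2 and changes $F$ only by a constant. This proves Part 2 of Theorem 2.

We next show that $2d$ sites do not suffice, beginning with polynomials. Write $v_a(x)=\|x\|^2-2\langle a,x\rangle$. The dimension count below is in the spirit of the lower bounds for cubature formulas, see Möller (1976).

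LEMMA 12. *Let $g_a$, $a\in A$, be real polynomials with $g_a''(0)\ge0$ and $\sum g_a'(0)\ne0$. If $\sum g_a(v_a(x))$ vanishes identically, then $n\ge2d+1$.*

PROOF. Suppose $n\le2d$. The polynomial $\psi(x,t)=\sum g_a(t-2\langle a,x\rangle)$ is nonzero and divisible by $t-\|x\|^2$. Let $k\ge2$ be its degree. Its leading form

$$\psi_k=\sum_ac_a(t-2\langle a,x\rangle)^k,\qquad c_a=g_a^{(k)}(0)/k!,$$

is divisible by $\|x\|^2$. Hence so is each $M_j(x)=\sum c_a\langle a,x\rangle^j$ for $0\le j\le k$. In particular $M_0=M_1=0$.

If $k=2$, then $c_a\ge0$ and $M_0=0$ force $\psi_k=0$. So $k\ge3$, and for some $\beta\in\mathbb R$ and $b\in\mathbb R^d$,

$$M_2=\beta\|x\|^2,\qquad M_3=\|x\|^2\langle b,x\rangle .$$

Let $A'=\{a:c_a\ne0\}$. The bilinear form $[p,q]=\sum c_ap(a)q(a)$ is nondegenerate on the space of functions on $A'$, which has dimension at most $2d$.

*Case 1: $\beta=0$.* The affine functions form a totally isotropic subspace, which has dimension at most $d$. So $A'$ lies in a hyperplane $\langle a,e\rangle=\theta$, with $e\ne0$. Then $\psi_k$ is constant in the direction $(e,2\theta)$, and so is each of its polynomial factors. This is false for $\|x\|^2$.

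*Case 2: $\beta\ne0$.* Rescale the $c_a$ so that $\beta=1$. Translating the sites by $-b/3$ leaves $M_0,M_1,M_2$ unchanged and makes $M_3=0$. The form is positive definite on the linear functions. So $A'$ contains a basis $a_1,\dots,a_d$ of $\mathbb R^d$; let $y_1,\dots,y_d$ be the dual basis.

The orthogonal complement of the linear functions has dimension at most $d$. As $M_1=M_3=0$, it contains $1$ and all the $y_i^2$. Evaluating at $a_1,\dots,a_d$ shows that the $y_i^2$ are independent, and then that $1=\sum y_i^2$ on $A'$. Thus $0=M_0=\sum_i[y_i,y_i]>0$, a contradiction. □

To pass to smooth functions we eliminate all sites but one by differentiation. This is the idea of Abel's method in web geometry, see Pereira and Pirio (2015).

LEMMA 13. *Let $n\le2d$, let all $f_a$ be $C^\infty$, and put $\nu=d(2d-1)$. At every point, some derivative of $F$ of order between $1$ and $4\nu$ is nonzero.*

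PROOF. Suppose not, and take the point as origin. Let $g_a(v)$ be the Taylor polynomial of degree $4\nu$ of $f_a(\|a\|^2+v)-f_a(\|a\|^2)$. Add sites with $g_a=0$ until there are $2d$. Then

$$\Phi=\sum_ag_a(v_a)=O(\|x\|^{4\nu+1}),\qquad g_a''(0)\ge0,\qquad\sum_ag_a'(0)<0 .$$

Choose a plane through $0$ onto which $A\cup\{0\}$ projects orthogonally and injectively. Identify it with $\mathbb C$, and let $\alpha_a$ be the projection of $a$. On this plane $v_a=z\bar z-\bar\alpha_az-\alpha_a\bar z$. Put $G_a=g_a(v_a)$ and

$$T=z\partial_z-\bar z\partial_{\bar z},\qquad P_a=\alpha_a\partial_z-\bar\alpha_a\partial_{\bar z},\qquad T_a=T-P_a .$$

Then $T_aG_a=0$, and the commutator of $T$ or $T_a$ with $\partial_z^i\partial_{\bar z}^j$ is $(j-i)\partial_z^i\partial_{\bar z}^j$. By induction $T^jG_a=P_{j,a}G_a$, where $P_{j,a}$ has constant coefficients and equals $P_a^j$ plus terms of order less than $j$. Since $T$ multiplies each monomial by a constant,

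$$\sum_aP_{j,a}G_a=T^j\Phi=O(|z|^{4\nu+1}),\qquad j=0,\dots,2d-1 .$$

The operators $P_{j,a}$ commute. Their determinant $W$ and its cofactors have order at most $\binom{2d}2=\nu$, so Cramer's rule gives $WG_a=O(|z|^{3\nu+1})$. The coefficient of $\partial_z^\nu$ in $W$ is the Vandermonde determinant of the $\alpha_a$, which is nonzero.

The operator $T_a$ multiplies each term $\partial_z^i\partial_{\bar z}^jG_a$ of $WG_a$ by $j-i\in[-\nu,\nu]$. The value $-\nu$ occurs only for $\partial_z^\nu G_a$. Applying $\prod_{k=1-\nu}^{\nu}(T_a-k)$, which has order $2\nu$, we obtain

$$(\bar z-\bar\alpha_a)^\nu g_a^{(\nu)}(v_a)=\partial_z^\nu G_a=O(|z|^{\nu+1}).$$

Let $\tilde g_a$ consist of the terms of $g_a$ of degree less than $\nu$. If $a\ne0$, then $\alpha_a\ne0$, and the last display gives $g_a^{(\nu)}(v)=O(|v|^{\nu+1})$. Hence $(g_a-\tilde g_a)(v_a)=O(\|x\|^{2\nu})$ on $\mathbb R^d$. If $a=0$, the same estimate holds because $v_a=\|x\|^2$.

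The polynomial $\sum\tilde g_a(v_a)$ is thus $O(\|x\|^{2\nu})$ and has degree at most $2\nu-2$, so it is zero. Since $\nu\ge6$, the $\tilde g_a$ keep the first two derivatives of the $g_a$ at $0$. This contradicts Lemma 12. □

PROOF OF THEOREM 2. Only Part 1 remains. We use van der Corput's sublevel estimate: if $|g^{(k)}|\ge c>0$ on an interval, then $|g|\le t$ holds there on a set of length at most $C_k(t/c)^{1/k}$, see Carbery, Christ and Wright (1999).

By Lemma 13, each point of $S$ has a neighbourhood on which some directional derivative of $F$, of order between $1$ and $4\nu$, stays away from zero. Fubini's theorem and compactness give $|E(t)|\lesssim t^{1/(4\nu)}$.

Put $\delta=\sqrt\gamma$. A $\delta$-separated subset of $E(\gamma)$ has $O(\delta^{1-d})$ points within $\delta$ of the boundary of $S$. For any other of its points $x$, and $\|v\|\le\delta/2$, we have $F(x\pm v)\ge0$ and

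$$F(x+v)+F(x-v)\le2F(x)+O(\gamma).$$

So the disjoint open balls of radius $\delta/2$ about these points lie in $E(C\gamma)$. Therefore $\Pi(\gamma)\lesssim\gamma^{-d/2+1/(4\nu)}$. Since $4\nu<8d^2$, Proposition 6 gives the result, with the logarithm absorbed in the exponent. □

In the plane, then, the worst-case exponent is $3/4$ for three sites and $1$ for five or more. For four sites with smooth damage functions it is at most $31/32$. We have not determined its exact value, nor whether Part 1 of Theorem 2 holds without smoothness.
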